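# ON RATES OF CONSISTENCY OF WAVELET ESTIMATORS WITH UNKNOWN SMOOTHNESS AND UNKNOWN DOMINATING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function at an interior point from observations accumulating along a quasi-uniform design. The function has Hölder smoothness $\beta$, below the order of the wavelet. The errors are centered and widely orthant dependent, with bounded moments of order $p>1$ and dominating coefficients $\exp\{O(n^{1-\alpha})\}$, $0<\alpha<1$. One data-driven resolution level, using none of $\beta,\alpha,p$, is shown to give the wavelet estimator the optimal exponent of strong consistency in all these models. For $p>2$ we characterize the sets of pairs $(\beta,\alpha)$ on which one estimator can attain the exact optimal order. For $p>2$ we also find all attainable exponents of complete consistency. The optimal ones can be attained together only on totally ordered sets, so strong and complete consistency are separated by a power of $n$. All rates hold for each fixed model, and no uniformity over models is claimed.

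**2020 Mathematics Subject Classification:** 62G08, 62G20, 60F15.

**Key words and phrases:** nonparametric regression model, widely orthant dependent random variables, wavelet estimator, adaptive estimation, strong consistency, complete consistency.

## 1. INTRODUCTION

Suppose that observations arrive one after another from the nonparametric regression model

$$Y_i=f(t_i)+\varepsilon_i,\qquad i\geqslant1. \tag{1.1}$$

Here $f$ is an unknown function on $[0,1]$, the design points $t_i$ are nonrandom, and the $\varepsilon_i$ are random errors. We want to estimate $f(t)$ at a given $t\in(0,1)$. An *estimator* is any sequence of Borel functions $\hat f_n=\hat f_n(Y_1,\dots,Y_n)$.

A standard choice is the wavelet estimator of Antoniadis et al. [1],

$$f_{n,m}=\sum_{i=1}^nY_i\int_{A_{ni}}E_m(t,u)\,du,\qquad E_m(t,u)=2^m\sum_{j\in\mathbb Z}\varphi(2^mt-j)\varphi(2^mu-j). \tag{1.2}$$

The intervals $A_{ni}\ni t_i$ partition $[0,1]$, $\varphi$ is a scaling function, and the integer $m\geqslant0$ is the resolution level. Li et al. [15] studied this estimator for associated errors, and Ding et al. [8] for extended negatively dependent errors. Wang, Wu and Wang [18] treated the following class, which is due to Wang et al. [16].

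**DEFINITION 1.1.** A sequence $\{X_n,n\geqslant1\}$ is *widely orthant dependent* (WOD) with *dominating coefficients* $g(n)$ if, for every $n$ and all real $x_1,\dots,x_n$,

$$P\Big(\bigcap_{i\leqslant n}\{X_i>x_i\}\Big)\leqslant g(n)\prod_{i\leqslant n}P(X_i>x_i),\qquad P\Big(\bigcap_{i\leqslant n}\{X_i\leqslant x_i\}\Big)\leqslant g(n)\prod_{i\leqslant n}P(X_i\leqslant x_i).$$

A notable feature of [18] is that $g(n)$ may be as large as $e^{n^\varrho}$. Strong consistency is obtained there for $2^m=O(n^{1-\mu})$ when the errors have bounded moments of order $p>1/\mu$ and $\varrho<(\mu p-1)/(p-1)$. Rates are obtained for polynomial $g(n)$. To apply such results, one must choose $m$ according to the dominating coefficients, the moments and the smoothness of $f$, which are seldom known. This raises the question of what can be achieved without knowing them.

When the noise level is known, the method of Lepskii [14] adapts to unknown smoothness; see also Goldenshluger and Nemirovski [11] and Cai and Low [5]. Johnstone [12] obtained adaptation for stationary Gaussian noise with short or long memory. Asin and Johannes [2] and Yu et al. [20] treated weakly dependent data. The WOD condition involves no stationarity, and it allows errors that look independent for a long time and then imitate a bump of $f$ near $t$. This resembles the situation in which Bakushinskii [3] showed that a regularization parameter cannot be chosen without knowing the noise level. Guarantees along the whole sample path have been studied, for independent data, by Kirichenko and Grünwald [13] and by Duchi and Haque [9].

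In this work we answer the question for quasi-uniform designs, $f\in C^\beta$ with $\beta$ below the order of the wavelet, and $\ln g(n)=O(n^{1-\alpha})$ with $0<\alpha<1$. The answer depends on the mode of consistency.

- The optimal *exponent* of strong consistency is attained for all $\beta$, $\alpha$ and $p>1$ by (1.2) with one data-driven level.
- For $p>2$, the optimal *order* of weak or strong consistency can be attained on a set of pairs $(\beta,\alpha)$ if and only if that set meets an explicit countability condition. Otherwise no prescribed subpolynomial loss is enough.
- For $p>2$, the optimal exponent of *complete* consistency can be attained on a set if and only if the set is totally ordered.

The positive results rest on the fact that later observations reveal whether an earlier bump was signal or noise. Discarding refuted hypotheses in a fixed order goes back to Gold [10], and related devices appear in Cover [6] and Delahaye [7]. We combine it with comparisons of Lepskii's type. For the negative results we construct WOD errors that imitate a signal, and we adapt the locking sequence argument of Blum and Blum [4].

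Section 2 states the results and gives examples. Section 3 collects the lemmas, and Section 4 contains the proofs. The letter $C$ denotes finite constants, which may change from line to line and may depend on the model. In almost sure statements they may also depend on the sample path. We write $\log x=\ln\max(x,e)$, and $I(\cdot)$ is an indicator. Pairs are ordered coordinatewise, with minimum $\wedge$ and maximum $\vee$. A *chain* is a set in which any two pairs are comparable.

## 2. MAIN RESULTS AND EXAMPLES

**2.1. Main results.** The point $t\in(0,1)$ is fixed, and the following assumptions are in force throughout.

$(\boldsymbol{A_1})$ There are constants $c_1,c_2>0$ such that $c_1/n\leqslant|A_{ni}|\leqslant c_2/n$ for all $1\leqslant i\leqslant n$.

$(\boldsymbol{A_2})$ The function $\varphi$ is bounded and compactly supported. For some integer $\tau\geqslant1$, we have $\int E_0(x,u)u^k\,du=x^k$ for all $x$ and all integers $0\leqslant k<\tau$.

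**REMARK 2.1.** The design $1/2,1/4,3/4,1/8,3/8,\dots$ with nearest-point cells satisfies $(A_1)$. The Haar function satisfies $(A_2)$ with $\tau=1$, and the Daubechies scaling functions provide every $\tau$. In [18] the errors are attached to the ordered design points anew for each $n$. For fixed $n$ this gives the same kind of model as (1.1), but the joint law over $n$ differs. We use accumulating data, which is the situation that motivates strong consistency in [18, Remark 2.4].

Let $C^\beta$ be the space of functions on $[0,1]$ whose derivative of order $l=\lceil\beta\rceil-1$ is Hölder continuous of order $\beta-l$. Put $\Omega=(0,\tau)\times(0,1)$. For $\theta=(\theta^{(1)},\theta^{(2)})=(\beta,\alpha)\in\Omega$ and $p>1$, let $\mathcal M_p(\theta)$ be the class of models (1.1) in which $f\in C^\beta$ and the errors are WOD with

$$E\varepsilon_i=0,\qquad \sup_{i\geqslant1}E|\varepsilon_i|^p<\infty,\qquad \ln g(n)=O(n^{1-\alpha}).$$

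These classes shrink as $\theta$ increases. Put $\mathcal M(\theta)=\bigcup_{p>2}\mathcal M_p(\theta)$ and

$$q=\max\Big\{2,\frac p{p-1}\Big\},\qquad r_p(\theta)=\frac{\alpha\beta}{1+q\beta},\qquad r(\theta)=\frac{\alpha\beta}{1+2\beta}.$$

The first result shows that the best exponent of strong consistency requires no knowledge of the parameters.

**THEOREM 2.1.** *Suppose that $(A_1)$ and $(A_2)$ hold.*

(i) *There is a data-driven level $\hat m_n$ such that, for all $p>1$, all $\theta\in\Omega$ and every model in $\mathcal M_p(\theta)$,*

$$f_{n,\hat m_n}-f(t)=O(n^{-s})\quad\text{a.s. for every }s<r_p(\theta).$$

(ii) *For every $p>1$, every $\theta\in\Omega$ and every estimator, there is a model in $\mathcal M_p(\theta)$ in which $n^{r_p(\theta)}(\hat f_n-f(t))$ does not tend to zero in probability.*

**REMARK 2.2.** The best rate in [18] is $o(n^{-1/3}\log n)$. It is obtained for polynomial $g(n)$, moments of order above three, and $f$ of Sobolev order above $3/2$. Such an $f$ lies in $C^\beta$ for some $\beta\in(1,2)$, and polynomial $g(n)$ allows every $\alpha<1$. In model (1.1) with $\tau\geqslant2$, Theorem 2.1 then gives an exponent above $1/3$ under bounded second moments and without tuning.

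Theorem 2.1(i) leaves a factor $n^{o(1)}$ that depends on the individual model. We next determine when it can be removed.

**DEFINITION 2.1.** Let $\Theta\subset\Omega$, $\theta\in\Theta$ and $d\in\{1,2\}$. The $d$th coordinate of $\theta$ is *exposed* if some $\theta_0\in\Theta$ satisfies

$$r(\theta_0)\geqslant r(\theta)\quad\text{and}\quad\theta_0^{(d)}<\theta^{(d)}.$$

In that case $\theta^{(d)}$ is an *exposed value* of $\Theta$, and $\theta_0$ is a *witness*.

Thus a coordinate is exposed when another class is worse in that coordinate and still has at least as fast a rate.

**THEOREM 2.2.** *Suppose that $(A_1)$ and $(A_2)$ hold, and let $\Theta$ be any subset of $\Omega$. The following statements are equivalent.*

(i) *$\Theta$ has at most countably many exposed values.*

(ii) *There is a data-driven level $\hat m_n$ such that, for every $\theta\in\Theta$ and every model in $\mathcal M(\theta)$,*

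$$f_{n,\hat m_n}-f(t)=O(n^{-r(\theta)})\quad\text{a.s.}$$

(iii) *There are an estimator and nonrandom sequences $\rho_n(\theta)=n^{-r(\theta)+o(1)}$ such that $\hat f_n-f(t)=O_P(\rho_n(\theta))$ for every $\theta\in\Theta$ and every model in $\mathcal M(\theta)$.*

**REMARK 2.3.** There is no intermediate price of adaptation. If any estimator loses only a factor such as $\log^{100}n$ or $e^{\sqrt{\log n}}$, even in probability, then the wavelet estimator with a suitable level loses only a bounded factor almost surely.

The same method shows how far Theorem 2.1(i) can be improved on the classes $\mathcal M(\theta)$.

**THEOREM 2.3.** *Suppose that $(A_1)$ and $(A_2)$ hold. Let an estimator satisfy $\hat f_n-f(t)=O_P(n^{-s})$ for all $\theta\in\Omega$, all $s<r(\theta)$ and all models in $\mathcal M(\theta)$. Then there are at most countably many $\theta$ for which its error is $O_P(\rho_n)$ throughout $\mathcal M(\theta)$ for some nonrandom $\rho_n=n^{-r(\theta)+o(1)}$.*

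*Conversely, for every countable $\Theta_0\subset\Omega$ there is such an estimator whose error is $O(n^{-r(\theta)})$ a.s. throughout $\mathcal M(\theta)$ for all $\theta\in\Theta_0$.*

The last result describes all attainable exponents of complete consistency.

**THEOREM 2.4.** *Suppose that $(A_1)$ and $(A_2)$ hold. Let $\Theta\subset\Omega$ and $s:\Theta\to(0,\infty)$ be arbitrary. The following statements are equivalent.*

(i) *$\min\{s(\theta),s(\theta')\}\leqslant r(\theta\wedge\theta')$ for all $\theta,\theta'\in\Theta$.*

(ii) *There are an estimator and a constant $C_0$ such that, for every $\theta\in\Theta$ and every model in $\mathcal M(\theta)$,*

$$\sum_{n=1}^\infty P\big(|\hat f_n-f(t)|>C_0n^{-s(\theta)}\log n\big)<\infty.$$

(iii) *There is an estimator such that $\sum_nP(|\hat f_n-f(t)|>n^{-s(\theta)+\epsilon})<\infty$ for all $\epsilon>0$, all $\theta\in\Theta$ and all models in $\mathcal M(\theta)$.*

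*In particular, the optimal exponent $s=r$ is attainable if and only if $\Theta$ is a chain.*

**REMARK 2.4.** The quantity $n^{-r(\theta\wedge\theta')}$ plays the role of the between-class modulus of Cai and Low [5]. It limits complete consistency, but by Theorem 2.1 it does not limit the exponent of strong consistency. All four theorems are asymptotic, and we make no claim about the finite-sample performance of the selection rules.

**2.2. Examples.** Take $\tau=3$.

**EXAMPLE 2.1.** Every countable set satisfies the condition of Theorem 2.2, even a dense one. So does every chain, since it has no exposed values. This includes the cases where $\alpha$ or $\beta$ is known. On the other hand, of two points with the same value of $r$, the one with larger $\alpha$ has that coordinate exposed. Hence the condition fails whenever $r$ is constant on an uncountable part of $\Theta$, and in particular whenever $\Theta$ has an interior point.

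**EXAMPLE 2.2.** Let $\theta_0=(2,1/2)$, so that $r(\theta_0)=1/5$. The value $\alpha=1/2$ matches the copula errors simulated in [18]. The segment $\{1/2\}\times[0.6,0.7]$ is a chain. After the single point $\theta_0$ is added, all values in $[0.6,0.7]$ become exposed, and the optimal order is no longer attainable. Adding $\theta_0$ to $\{1/2\}\times[0.85,0.9]$ exposes only the value $2$, so there the optimal order remains attainable.

**EXAMPLE 2.3.** Let $\Theta=\{(1/2,4/5),(2,1/2)\}$. Both points have $r=1/5$, while their minimum has $r=1/8$. Each class by itself admits the exponent $1/5$ for complete consistency, and one estimator has error $O(n^{-1/5})$ a.s. on both classes. Yet no estimator has an exponent of complete consistency above $1/8$ on both. This strong rate therefore cannot be proved by summing the error probabilities of any estimator.

## 3. SOME LEMMAS

The first lemma combines the monotonicity property in Wang et al. [17] with the Bernstein inequality of Xia et al. [19]; see also [18, Lemmas 3.1 and 3.4].

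**LEMMA 3.1.** *Nondecreasing functions of the individual members of a WOD sequence are WOD with the same coefficients. If $X_1,\dots,X_n$ are WOD with $EX_i=0$, $|X_i|\leqslant b$ and $\Delta^2=\sum_iEX_i^2$, then for $y>0$,*

$$P\Big(\Big|\sum_{i=1}^nX_i\Big|\geqslant y\Big)\leqslant2g(n)\exp\Big\{-\frac{y^2}{2(2\Delta^2+by)}\Big\}.$$

Write $w_i=w_i(n,m)=\int_{A_{ni}}E_m(t,u)\,du$ and $f_{\infty,m}=\int_0^1E_m(t,u)f(u)\,du$. The next estimates are standard.

**LEMMA 3.2.** *Let $2^m\leqslant n$ and $f\in C^\beta$ with $\beta<\tau$. Then*

(i) $|w_i|\leqslant C2^mn^{-1}I(|t_i-t|\leqslant C2^{-m})$ *and* $\sum_i|w_i|\leqslant C$;

(ii) $\#\{i\leqslant n:|t_i-t|\leqslant h\}\leqslant C(nh+1)$ *for all* $h>0$;

(iii) $|f_{\infty,m}-f(t)|\leqslant C2^{-m\beta}$ *and* $|\sum_iw_if(t_i)-f_{\infty,m}|\leqslant C(n^{-\beta}+n^{-1})$.

*Proof.* By $(A_2)$, $|E_m(t,u)|\leqslant C2^mI(|u-t|\leqslant C2^{-m})$. This and $(A_1)$ give (i), (ii) and the second bound in (iii). For large $m$, the kernel $E_m(t,\cdot)$ is supported in $[0,1]$ and reproduces the Taylor polynomial of $f$ at $t$. This gives the first bound in (iii), the finitely many other $m$ being absorbed in $C$. ∎

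Let $[y]_B=\max\{-B,\min\{y,B\}\}$.

**LEMMA 3.3.** *Fix a model in $\mathcal M_p(\theta)$, and put $\bar p=\min\{p,2\}$ and $v=2^mn^{-\alpha}$.*

(i) *There is a nonrandom $C$ such that, for $2^m\leqslant n$ and $B\geqslant1$,*

$$P\Big(\Big|\sum_iw_i\big([Y_i]_B-f(t_i)\big)\Big|>C(B^{1-\bar p}+Bv)\Big)\leqslant4e^{-n^{1-\alpha}}.$$

(ii) *Almost surely, for all $n,m$ with $v\leqslant1$,*

$$|f_{n,m}-f_{\infty,m}|\leqslant C\big(v^{1/q}+v^{(p-1)/\bar p}\log^3n+n^{-\beta}\big). \tag{3.1}$$

*In particular, if $p>2$, then almost surely for every $c>0$ there is $C$ such that*

$$|f_{n,m}-f_{\infty,m}|\leqslant C(v^{1/2}+n^{-\beta})\quad\text{whenever }v\leqslant n^{-c}. \tag{3.2}$$

*Proof.* (i) We have $|E[Y_i]_B-f(t_i)|\leqslant CB^{1-\bar p}$ and $E[Y_i]_B^2\leqslant CB^{2-\bar p}$. Apply Lemma 3.1 to $X_i=w_i^+([Y_i]_B-E[Y_i]_B)$, and then with $w_i^-$ in place of $w_i^+$. By Lemma 3.2 we may take $b=C_1B2^m/n$, and then $\Delta^2\leqslant C_2bB^{1-\bar p}$.

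Let $y=K(B^{1-\bar p}+Bv)$ with $K\geqslant C_2$. Then $\Delta^2\leqslant by$, so each probability is at most

$$2g(n)e^{-y/(6b)}\leqslant2g(n)\exp\{-Kn^{1-\alpha}/(6C_1)\}.$$

A large $K$ gives (i).

(ii) For $2^k\leqslant n<2^{k+1}$ and $m\leqslant k$,

$$\sum_i|w_i||Y_i|^p\leqslant V_{k,m}:=C2^{m-k}\sum_{i\leqslant2^{k+1}}|Y_i|^pI(|t_i-t|\leqslant C2^{-m}).$$

Lemma 3.2(ii) gives $EV_{k,m}\leqslant C$, so $\sum_{k\geqslant1}\sum_{m\leqslant k}P(V_{k,m}>k^3)<\infty$. Hence, almost surely, for all $B$ and all $2^m\leqslant n$,

$$\Big|\sum_iw_i(Y_i-[Y_i]_B)\Big|\leqslant B^{1-p}\sum_i|w_i||Y_i|^p\leqslant CB^{1-p}\log^3n.$$

Take $B=v^{-1/\bar p}$, so that $B^{1-\bar p}=Bv=v^{1/q}$. The probabilities in (i) are summable over all $(n,m)$ with $v\leqslant1$. The Borel–Cantelli lemma, Lemma 3.2(iii) and $n^{-1}\leqslant v^{1/q}$ now give (3.1). If $p>2$, then $(p-1)/\bar p>1/2$, and (3.2) follows. ∎

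The following deterministic lemma combines countably many proposals in order of priority.

**LEMMA 3.4.** *For $j,n\geqslant1$, let $J_{j,n}$ be either $\mathbb R$ or a compact interval centered at some $f_{n,m}$ with $2^m\leqslant n$. Obtain $z_n$ by projecting $0$ successively onto $J_{n,n},J_{n-1,n},\dots,J_{1,n}$. Let $\hat m_n$ be the smallest minimizer of $|f_{n,m}-z_n|$ over $2^m\leqslant n$. Suppose that along a sample path, for some $j_0$,*

$$\sup_{z\in J_{j_0,n}}|z-f(t)|=O(\rho_n),\qquad\operatorname{dist}(f(t),J_{j,n})=O(\rho_n)\quad\text{for }j<j_0.$$

*Then $f_{n,\hat m_n}-f(t)=O(\rho_n)$ along that path.*

*Proof.* The projection $\Pi$ onto a closed interval $J$ satisfies

$$|\Pi z-f(t)|\leqslant\max\{|z-f(t)|,\operatorname{dist}(f(t),J)\}.$$

The error is $O(\rho_n)$ after the projection onto $J_{j_0,n}$, and it remains so after the last $j_0-1$ projections. The center of $J_{j_0,n}$ is one of the $f_{n,m}$ and lies within $O(\rho_n)$ of $z_n$. Hence $f_{n,\hat m_n}$ does too. ∎

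We turn to the tools for the lower bounds. The next lemma produces unbiased signs which behave like biased ones about half of the time.

**LEMMA 3.5.** *Let $1\leqslant N<N'$. Under a law $R$, let the pairs $(b_i,T_i)$ with $|T_i|\leqslant1$ and the uniform signs $S_i$, $N<i\leqslant N'$, all be independent. Put $\sigma_j=\sum_{N<i\leqslant j}ET_i^2$ and $dQ^+=\prod_i(1+T_iS_i)\,dR$. Then there is a law $Q$ such that*

(i) *each triple $(b_i,T_i,S_i)$ has the same distribution under $Q$ and $R$;*

(ii) *$Q\leqslant2j^2e^{\sigma_j}R$ on events determined by the triples with $i\leqslant j$;*

(iii) *$Q(H)\geqslant\frac12(Q^+(H)-1/N)$ for every event $H$.*

*Proof.* Put

$$\Lambda_j^\pm=\prod_{N<i\leqslant j}(1\pm T_iS_i),\qquad\Lambda_j=\tfrac12(\Lambda_j^++\Lambda_j^-).$$

Let $\zeta$ be the first $j$ with $\Lambda_j>j^2e^{\sigma_j}$, with $\zeta=\infty$ if there is none. Define $dQ=\Lambda_{\min(\zeta,N')}\,dR$.

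Under $R$, the process $\Lambda_j$ is a martingale starting from $1$, also conditionally on all the pairs. So $Q$ is a probability under which the pairs keep their law. Its density is unchanged when all signs are reversed. Hence each $S_i$ is uniform given the pairs, which proves (i).

The density of the triples with $i\leqslant j$ is $\Lambda_{\min(\zeta,j)}$. Since $\Lambda_i\leqslant2\Lambda_{i-1}$, we obtain (ii).

Finally, $E_{Q^+}\Lambda_j=E_R\Lambda_j^+\Lambda_j\leqslant\prod_{N<i\leqslant j}(1+ET_i^2)\leqslant e^{\sigma_j}$. Markov's inequality gives $Q^+(\zeta<\infty)\leqslant\sum_{j>N}j^{-2}\leqslant1/N$. On $\{\zeta=\infty\}$ we have $Q\geqslant Q^+/2$, and (iii) follows. ∎

We now build models in stages. Fix $p>1$ and a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $n_0=16$ and $n_k=2^{n_{k-1}}$. Stage $k\geqslant1$ determines the errors on the block $n_{k-1}<i\leqslant n_k$, and different blocks are independent. Let $Z_i$ be independent standard normal variables, independent of everything else, and put $\varepsilon_i=Z_i$ for $i\leqslant n_0$.

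For rational $0<a\leqslant n_{k-1}^{-2}$ and $0<h\leqslant1$, write $\psi_i=\psi((t_i-t)/h)$ and set

$$(b_i,T_i)=\begin{cases}(1,\ a\psi_i)&\text{if }p\geqslant2,\\(a^{1-q}\eta_i,\ \psi_i\eta_i)&\text{if }p<2,\end{cases}$$

where the $\eta_i$ are independent Bernoulli variables with mean $a^q$. In both cases,

$$Eb_i^p=1,\qquad Eb_iT_i=a\psi_i,\qquad ET_i^2=a^q\psi_i^2. \tag{3.3}$$

Starting from $f=0$, one of the following *moves* is made at stage $k$.

- *Idle move.* Put $\varepsilon_i=Z_i+S_i$ with independent uniform signs.
- *Signal move $(a,h)$.* Add $a\psi((\cdot-t)/h)$ to $f$, and put $\varepsilon_i=Z_i+b_iS_i-a\psi_i$ with the triples distributed as $Q^+$.
- *Noise move $(a,h)$.* Leave $f$ unchanged, and put $\varepsilon_i=Z_i+b_iS_i$ with the triples distributed as $Q$.

An idle move is always *$\theta$-admissible*. A signal move is $\theta$-admissible if $a<2^{-k}h^\beta$, and a noise move is $\theta$-admissible if $a^qh<n_k^{-\alpha}$. A $\theta$-admissible move stays admissible when $\theta$ is decreased or slightly perturbed.

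Every infinite sequence of moves defines a model. A finite sequence is called a *string*, and there are only countably many strings. A string $x$, continued by idle moves, defines a model with a smooth regression function $f_x$ and law $P_x$.

A *rate of exponent $s\in(0,1)$* is a positive sequence $\rho_n=n^{-s+o(1)}$. Fix an estimator. A string $x$ of length $k$ is *$\rho$-bad* if

$$\frac2{n_k}\sum_{n_k/2<n\leqslant n_k}P_x\big(|\hat f_n-f_x(t)|>\rho_n\big)>\frac1{10}.$$

**LEMMA 3.6.** (i) *Consider an infinite sequence of moves. If all but finitely many signal moves are $\theta$-admissible, then $f\in C^\beta$. If all but finitely many noise moves are $\theta$-admissible, then the errors satisfy the conditions of $\mathcal M_p(\theta)$.*

(ii) *If $\rho$ is a rate and the sequence has infinitely many $\rho$-bad initial strings, then $\hat f_n-f(t)$ is not $o_P(\rho_n)$ in its model.*

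(iii) *Let $x$ have length $k-1$, and suppose that $\rho_n,\rho_n'<a/2$ for $n_k/2<n\leqslant n_k$. Then $x$ followed by the signal move $(a,h)$ is $\rho$-bad, or $x$ followed by the noise move $(a,h)$ is $\rho'$-bad.*

*Proof.* (i) A bump has $C^\beta$ norm at most $Cah^{-\beta}$. For admissible moves this is at most $C2^{-k}$, so the series defining $f$ converges in $C^\beta$.

By (3.3) and Lemma 3.5(i), the errors are centered and have bounded $p$th moments. They are independent within idle and signal blocks. In an admissible noise block, Lemma 3.2(ii) gives

$$\sigma_j\leqslant Ca^q(jh+1)\leqslant C(jn_k^{-\alpha}+1)\leqslant Cj^{1-\alpha}.$$

By Lemma 3.5(i) and (ii), the law of $(\varepsilon_1,\dots,\varepsilon_n)$ is therefore at most $g(n)$ times the product of its marginals, where

$$\ln g(n)\leqslant C+C\sum_{k:\,n_{k-1}<n}\min(n,n_k)^{1-\alpha}=O(n^{1-\alpha}).$$

This implies both orthant inequalities.

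(ii) Because of the summands $Z_i$, a nonrandom shift of the observations changes the probability of any event by at most the Euclidean norm of the shift. If $x$ is the initial string of length $k$, then $\|f-f_x\|_\infty\leqslant2n_k^{-2}$. So events determined by $Y_1,\dots,Y_{n_k}$ have probabilities within $2n_k^{-3/2}$ of those under $P_x$. If $x$ is $\rho$-bad and $k$ is large, it follows that $P(|\hat f_n-f(t)|>\rho_n/2)>1/20$ for some $n\in(n_k/2,n_k]$.

(iii) Let $P_1$ and $P_0$ be the laws of $(Y_1,\dots,Y_{n_k})$ after the signal move and the noise move, respectively. On block $k$, both have $Y_i=f_x(t_i)+Z_i+b_iS_i$, with the triples distributed as $Q^+$ and $Q$, respectively. The earlier observations differ by a shift of norm at most $a\sqrt{n_{k-1}}\leqslant1/16$. Hence Lemma 3.5(iii) gives

$$P_0(H)\geqslant\tfrac12\big(P_1(H)-\tfrac18\big)\quad\text{for every event }H.$$

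Take $H_n=\{|\hat f_n-f_x(t)-a|\leqslant\rho_n\}$. If the signal string is not $\rho$-bad, the average of $P_1(H_n)$ over $n\in(n_k/2,n_k]$ is at least $9/10$. The average of $P_0(H_n)$ then exceeds $1/10$. On $H_n$ we have $|\hat f_n-f_x(t)|>\rho_n'$, so the noise string is $\rho'$-bad. ∎

We say that the estimator *beats $\rho$ at $\theta$* if its error is $o_P(\rho_n)$ in every model of $\mathcal M_p(\theta)$. A *$\theta$-extension* of a string is obtained by appending finitely many $\theta$-admissible moves, possibly none. A string *locks* $(\theta,\rho)$ if none of its proper $\theta$-extensions is $\rho$-bad. Part (i) of the next lemma is the analogue of the locking lemma in [4].

**LEMMA 3.7.** *Let $\rho$ and $\rho'$ be rates.*

(i) *If the estimator beats $\rho$ at $\theta$, then every string has a $\theta$-extension that locks $(\theta,\rho)$.*

(ii) *Suppose that both exponents exceed $r_p(\beta,\alpha)$, and let $x$ be a string. For every large $k$, pad $x$ with idle moves to length $k-1$. Then the padded string can be followed by a $(\beta,\alpha)$-admissible signal move making it $\rho$-bad, or by a $(\beta,\alpha)$-admissible noise move making it $\rho'$-bad.*

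(iii) *If both exponents exceed $r_p(\theta\wedge\theta')$, then no string locks both $(\theta,\rho)$ and $(\theta',\rho')$.*

*Proof.* (i) Otherwise we could extend the string repeatedly by admissible moves and obtain infinitely many $\rho$-bad initial strings. This contradicts Lemma 3.6(i) and (ii).

(ii) Write $r_0=r_p(\beta,\alpha)$, so that $qr_0+r_0/\beta=\alpha$. Choose $r_1>r_0$ below both exponents, and take rational $h$ and $a$ of the exact orders $n_k^{-r_0/\beta}$ and $n_k^{-r_1}$. For large $k$ we have $a\leqslant n_{k-1}^{-2}$, both moves $(a,h)$ are admissible, and Lemma 3.6(iii) applies.

(iii) Let $(\beta,\alpha)=\theta\wedge\theta'$. One of the two points has first coordinate $\beta$, and one, possibly the same, has second coordinate $\alpha$. Apply (ii) with their respective rates. Admissibility of a signal move depends only on $\beta$, and that of a noise move only on $\alpha$. So either alternative contradicts locking. ∎

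The last lemma is the source of the countability conditions. Here we take $p=3$, so that $r_p=r$ and $\mathcal M_p(\theta)\subset\mathcal M(\theta)$.

**LEMMA 3.8.** *Let $d\in\{1,2\}$, and let $U\subset\Omega$ be an uncountable set whose points have distinct $d$th coordinates. Suppose that at each $\theta\in U$ the estimator beats some rate $\rho^\theta$ of exponent $r(\theta)$. Then there are $\theta_-,\theta_+\in U$ with $r(\theta_-)<r(\theta_+)$ and the following property: at no $\theta_0\in\Omega$ with $\theta_0^{(d)}\leqslant\theta_-^{(d)}$ does the estimator beat a rate of exponent greater than $r(\theta_-)$.*

*Proof.* By Lemma 3.7(i), each $(\theta,\rho^\theta)$ is locked by some string. There are countably many strings. After passing to an uncountable subset of $U$, we may thus assume that one string $x$ locks them all.

For incomparable points, $r(\theta\wedge\theta')<\min\{r(\theta),r(\theta')\}$. So $U$ is a chain by Lemma 3.7(iii). On a chain, the $\ell^1$ distance between two points is the difference of their values of $\alpha+\beta$. Every uncountable set of reals contains a point that is a limit of larger points of the set. Hence some $\theta_-\in U$ is a limit of larger points of $U$. Let $\theta_+$ be one of these.

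Suppose that $\theta_0^{(d)}\leqslant\theta_-^{(d)}$ and that the estimator beats at $\theta_0$ a rate $\rho$ of exponent $s>r(\theta_-)$. It then also beats $\rho$ at $\theta_1=\theta_0\vee\theta_-$, and $\theta_1^{(d)}=\theta_-^{(d)}$. Let $y$ be a $\theta_1$-extension of $x$ that locks $(\theta_1,\rho)$.

The finitely many appended moves are $\theta_-$-admissible. Choose $\theta_2\in U$ larger than $\theta_-$ and so close to it that these moves are $\theta_2$-admissible and $r(\theta_2)<s$. Then $y$ is a $\theta_2$-extension of $x$, so it also locks $(\theta_2,\rho^{\theta_2})$. But $\theta_1^{(d)}<\theta_2^{(d)}$, and therefore

$$r(\theta_1\wedge\theta_2)<r(\theta_2)<s.$$

This contradicts Lemma 3.7(iii). ∎

## 4. PROOFS OF THE RESULTS

**4.1. Proof of Theorem 2.1.** (i) Enumerate all triples $(\mu_j,s_j,L_j)$ with rational $\mu_j,s_j\in(0,1)$ and a positive integer $L_j$. Put $W_{j,n}=f_{n,\lfloor\mu_j\log_2n\rfloor}$. Along a sample path, call $j$ *correct* if

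$$|W_{j,n}-f(t)|\leqslant L_jn^{-s_j}\quad\text{for all }n.$$

Let $\tilde f_N=f_{N,\lfloor\log\log N\rfloor}$. By Lemma 3.2(iii) and (3.1), in each model under consideration we have, almost surely, $|\tilde f_N-f(t)|\leqslant1/\log\log N$ for large $N$. Call $j$ *active* at time $N$ if

$$|W_{j,n}-\tilde f_N|\leqslant L_jn^{-s_j}+1/\log\log N\quad\text{for all }n\leqslant N.$$

A correct index is eventually active. An incorrect index is eventually inactive, because $\tilde f_N\to f(t)$.

For active $j$, let $J_{j,N}$ have center $W_{j,N}$ and radius $L_jN^{-s_j}$. Otherwise put $J_{j,N}=\mathbb R$. For each $j$, the set $J_{j,N}$ then contains $f(t)$ for large $N$. Hence the level of Lemma 3.4 satisfies $f_{n,\hat m_n}-f(t)=O(n^{-s_j})$ for every correct $j$.

Fix a model in $\mathcal M_p(\theta)$ and a rational $s\in(0,r_p(\theta))$. For $0<\mu<\alpha$, Lemma 3.2(iii) and (3.1) give

$$|f_{n,\lfloor\mu\log_2n\rfloor}-f(t)|\leqslant C\big(n^{-\mu\beta}+n^{-(\alpha-\mu)/q}\log^3n\big)\quad\text{a.s.}$$

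Both exponents equal $r_p(\theta)$ at $\mu=\alpha/(1+q\beta)$. Taking a rational $\mu$ close to this value, we see that almost surely some correct $j$ has $s_j=s$. This proves (i).

(ii) Write $r_0=r_p(\theta)$ and $\rho_n=n^{-r_0}/20$. Choose rationals

$$h_k\in\big[\tfrac12n_k^{-r_0/\beta},\,n_k^{-r_0/\beta}\big],\qquad a_k\in\big[\tfrac14n_k^{-r_0},\,\tfrac12n_k^{-r_0}\big].$$

For all $k$ beyond some $k_0$, we have $a_k\leqslant n_{k-1}^{-2}$ and $h_{k+1}<h_k/2$. Make idle moves up to stage $k_0$. At every later stage, use Lemma 3.6(iii) to choose a signal or noise move $(a_k,h_k)$ that makes the string $\rho$-bad.

All the noise moves are $\theta$-admissible. For the signal moves, $a_k\leqslant Ch_k^\beta$, and the derivatives of the bumps are supported in the disjoint sets $\{h_k/2\leqslant|u-t|\leqslant h_k\}$. If $\beta\leqslant1$, then $f$ is continuous and $|f'(u)|\leqslant C|u-t|^{\beta-1}$ for $u\ne t$, so $f\in C^\beta$. If $\beta>1$, the series can be differentiated $l=\lceil\beta\rceil-1$ times. The resulting terms have disjoint supports and bounded Hölder seminorms of order $\beta-l$, so again $f\in C^\beta$.

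By Lemma 3.6(i) the model belongs to $\mathcal M_p(\theta)$, and Lemma 3.6(ii) completes the proof. ∎

**4.2. Proof of Theorem 2.2.** Clearly (ii) implies (iii).

*(iii) implies (i).* At each $\theta\in\Theta$, the estimator beats the rate $\rho_n(\theta)\log n$, whose exponent is $r(\theta)$. Suppose that the $d$th coordinate takes uncountably many exposed values. For each of them choose a point $\theta$, a witness $\theta_0$, and a rational $c$ with $\theta_0^{(d)}<c<\theta^{(d)}$. An uncountable set $U$ of the chosen points shares the same $c$.

Take $\theta_-$ and $\theta_+$ from Lemma 3.8, and let $\theta_0$ be the witness of $\theta_+$. Then

$$\theta_0^{(d)}<c<\theta_-^{(d)},\qquad r(\theta_0)\geqslant r(\theta_+)>r(\theta_-).$$

This contradicts Lemma 3.8.

*(i) implies (ii).* We proceed in four steps.

*Step 1. Covering $\Theta$ by chains.* Group the points of $\Theta$ according to which coordinates are exposed and which values those coordinates take. By (i) there are countably many groups. On each group, each coordinate is either constant or nowhere exposed. Hence $r(\theta)\leqslant r(\theta')$ implies $\theta\leqslant\theta'$ within a group, so the group is a chain.

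Intersect the groups with compact rectangles exhausting $\Omega$, and take closures. This covers $\Theta$ by countably many compact chains $K\subset\Omega$. For each $K$ and each $d$, either the $d$th coordinate is constant on $K$ or, by continuity of $r$,

$$\theta\in K,\quad\theta_0\in\Theta,\quad r(\theta)<r(\theta_0)\quad\Longrightarrow\quad\theta^{(d)}\leqslant\theta_0^{(d)}. \tag{4.1}$$

Enumerate as $(K_j,L_j)$ all pairs consisting of such a chain and a positive integer.

*Step 2. The selection rule.* Put $e_\theta(n,m)=2^{m/2}n^{-\alpha/2}+n^{-\beta}$, and let $m_n(\theta)$ be the integer part of $\frac\alpha{1+2\beta}\log_2n$. For $m=m_n(\theta)$,

$$2^{-m\beta}\leqslant2^\tau n^{-r(\theta)},\qquad2^{m/2}n^{-\alpha/2}\leqslant n^{-r(\theta)},\qquad e_\theta(n,m)\leqslant2n^{-r(\theta)}. \tag{4.2}$$

Call $(n,m)$ *$\theta$-regular* if $2^m<n^{\alpha/(1+\beta)}$. Let $F_j(N)$ be the set of $\theta\in K_j$ such that, for every $\theta$-regular $(n,m)$ with $n\leqslant N$,

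$$|f_{n,m}-f_{n',m}|\leqslant L_je_\theta(n,m)\qquad(n\leqslant n'\leqslant N), \tag{4.3}$$

$$|f_{n,m}-f_{n,m'}|\leqslant L_j\big(2^{-m'\beta}+e_\theta(n,m)\big)\qquad(0\leqslant m'\leqslant m). \tag{4.4}$$

These conditions are closed jointly in $\theta$ and the data. So the sets $F_j(N)$ are compact chains decreasing in $N$. When $F_j(N)$ is nonempty, it has a greatest element $\theta_{j,N}$, which is a Borel function of the data.

If $F_j(n)$ is empty, put $J_{j,n}=\mathbb R$. Otherwise let $J_{j,n}$ have center $f_{n,m_n(\theta_{j,n})}$ and radius $(2^\tau+2)L_jn^{-r(\theta_{j,n})}$. Define $\hat m_n$ by Lemma 3.4.

*Step 3. Chains that are never refuted.* Fix $\theta_0=(\beta_0,\alpha_0)\in\Theta$, a model in $\mathcal M(\theta_0)$, and a path on which (3.2) holds. On this path $f_{n,m}\to f_{\infty,m}$ as $n\to\infty$. Also $f_{\infty,m}\to f(t)$ as $m\to\infty$.

Let $j$ be such that $F_j(n)$ is never empty, and write $\theta_n=(\beta_n,\alpha_n)=\theta_{j,n}$ for $n\geqslant1$. These points decrease to the greatest element $\theta_*=(\beta_*,\alpha_*)$ of $\bigcap_nF_j(n)$. For $\theta=\theta_*$, let $n'\to\infty$ in (4.3). In (4.4), let first $n\to\infty$ and then $m\to\infty$. We obtain

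$$|f_{n,m}-f_{\infty,m}|\leqslant L_je_{\theta_*}(n,m)\quad\text{for }\theta_*\text{-regular }(n,m), \tag{4.5}$$

$$|f_{\infty,m}-f(t)|\leqslant L_j2^{-m\beta_*}\quad\text{for all }m. \tag{4.6}$$

For the rest of this step put $m=m_n(\theta_n)$ and $m_*=m_n(\theta_*)$. Since $\theta_n\to\theta_*$, for large $n$ both $(n,m)$ and $(n,m_*)$ are regular for both $\theta_n$ and $\theta_*$.

*Case 1: $r(\theta_*)\geqslant r(\theta_0)$.* By (4.2) and $\theta_n\geqslant\theta_*$,

$$2^{-k\beta_n}+e_{\theta_n}(n,k)\leqslant(2^\tau+2)n^{-r(\theta_*)}\quad\text{for }k\in\{m,m_*\}.$$

So (4.4), applied with $\theta_n$, gives $f_{n,m}-f_{n,m_*}=O(n^{-r(\theta_*)})$. By (4.5) and (4.6), also $f_{n,m_*}-f(t)=O(n^{-r(\theta_*)})$. The radius of $J_{j,n}$ obeys the same bound. Hence

$$\sup_{z\in J_{j,n}}|z-f(t)|=O(n^{-r(\theta_0)}). \tag{4.7}$$

*Case 2: $r(\theta_*)<r(\theta_0)$.* We show that $f(t)\in J_{j,n}$ for large $n$. Suppose that the $d$th coordinate of $\theta_n$ is not eventually equal to that of $\theta_*$. Then this coordinate is not constant on $K_j$, and (4.1) gives $\theta_*^{(d)}<\theta_n^{(d)}\leqslant\theta_0^{(d)}$ for large $n$. So for each $d$, either $\theta_n^{(d)}=\theta_*^{(d)}$ eventually, or $\theta_0^{(d)}-\theta_n^{(d)}$ has a positive limit.

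Consider first the bias. If $\beta_n=\beta_*$ eventually, use (4.6). Otherwise Lemma 3.2(iii) bounds the bias by $C2^{-m\beta_0}=o(2^{-m\beta_n})$. In either case, for large $n$,

$$|f_{\infty,m}-f(t)|\leqslant2^\tau L_jn^{-r(\theta_n)}.$$

Consider next the stochastic term. If $\alpha_n=\alpha_*$ eventually, use (4.5), (4.2) and $r(\theta_n)\to r(\theta_*)<\beta_*$. Otherwise $2^mn^{-\alpha_0}\leqslant n^{-2r(\theta_n)-c}$ for some $c>0$ and all large $n$. Since $\beta_0>r(\theta_0)>r(\theta_*)$, the bound (3.2) is then $o(n^{-r(\theta_n)})$. In either case, for large $n$,

$$|f_{n,m}-f_{\infty,m}|\leqslant2L_jn^{-r(\theta_n)}.$$

The last two bounds add up to the radius of $J_{j,n}$, as required.

*Step 4. Conclusion.* By Step 3, every $j$ satisfies $\operatorname{dist}(f(t),J_{j,n})=O(n^{-r(\theta_0)})$. This is trivial when $F_j(n)$ is eventually empty.

Every $\theta_0$-regular pair has $2^mn^{-\alpha_0}\leqslant n^{-\alpha_0\beta_0/(1+\beta_0)}$. By (3.2) and Lemma 3.2(iii), the point $\theta_0$ therefore satisfies (4.3) and (4.4) for all $N$ once $L_j$ is large enough. Thus $\theta_0\in\bigcap_NF_{j_0}(N)$ for some $j_0$, which may depend on the path. For this index $\theta_*\geqslant\theta_0$, so (4.7) holds. Lemma 3.4 now yields (ii). ∎

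**4.3. Proof of Theorem 2.3.** Suppose that uncountably many $\theta$ have the stated property. Then, for some $d$, uncountably many of them have distinct $d$th coordinates. At each of these points the estimator beats $\rho_n\log n$, so Lemma 3.8 provides a point $\theta_-$.

Obtain $\theta_0\in\Omega$ from $\theta_-$ by keeping the $d$th coordinate and increasing the other one. Choose $s$ with $r(\theta_-)<s<r(\theta_0)$. By assumption the estimator beats $n^{-s}$ at $\theta_0$, which contradicts Lemma 3.8.

For the converse, apply Theorem 2.2 to the countable set $\Theta_0\cup(\Omega\cap\mathbb Q^2)$. Every $\theta\in\Omega$ is a limit of smaller rational points, whose classes contain $\mathcal M(\theta)$. So the resulting estimator has error $O(n^{-s})$ a.s. on $\mathcal M(\theta)$ for all $s<r(\theta)$. ∎

**4.4. Proof of Theorem 2.4.** Clearly (ii) implies (iii).

*(i) implies (ii).* For $\theta$ in the closure of $\Omega$, let $I_n(\theta)$ be the set of real $z$ such that

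$$\Big|z-\sum_iw_i(n,m)[Y_i]_B\Big|\leqslant\big(2^{-m\beta}+B^{-1}+B2^mn^{-\alpha}\big)\log n$$

for all $2^m\leqslant n$ and all $B\in\{1,2,4,\dots\}$ with $B\leqslant n$. This is a possibly empty interval, and it shrinks as $\theta$ increases. Taking $m=m_n(\theta)$ and $B\leqslant n^{r(\theta)}<2B$, we get

$$|I_n(\theta)|\leqslant2(2^\tau+3)n^{-r(\theta)}\log n. \tag{4.8}$$

By Lemmas 3.2(iii) and 3.3(i), every model in $\mathcal M(\theta)$ satisfies

$$\sum_nP\big(f(t)\notin I_n(\theta)\big)<\infty. \tag{4.9}$$

Round the coordinates of each $\theta\in\Theta$ down to multiples of $1/n$, and call the result $\bar\theta$. To each of the finitely many rounded points assign a score, namely the supremum of $s$ over the points rounded to it. The scores are finite, since (i) gives $s\leqslant r$. Among the rounded points with nonempty $I_n$, choose one of highest score, breaking ties in a fixed order. Let $\hat f_n$ be the midpoint of its interval, and put $\hat f_n=0$ if all the intervals are empty.

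Let $\theta\in\Theta$ and suppose that $f(t)\in I_n(\theta)$. Then $I_n(\bar\theta)$ is nonempty. So the chosen point is $\bar\theta'$ for some $\theta'\in\Theta$ with $s(\theta')\geqslant s(\theta)-1/n$. The partial derivatives of $r$ are at most $1$, so (i) gives

$$r(\bar\theta\wedge\bar\theta')\geqslant r(\theta\wedge\theta')-2/n\geqslant s(\theta)-3/n.$$

Both $f(t)$ and $\hat f_n$ lie in $I_n(\bar\theta\wedge\bar\theta')$. Since $n^{3/n}$ is bounded, (ii) follows from (4.8) and (4.9).

*(iii) implies (i).* Suppose that (i) fails for $\theta$ and $\theta'$, and write $(\beta,\alpha)=\theta\wedge\theta'$. Choose $s_0<1$ with

$$r(\beta,\alpha)<s_0<\min\{s(\theta),s(\theta')\},$$

and put $\rho_n=n^{-s_0}$. Let $\theta_1\in\{\theta,\theta'\}$ have first coordinate $\beta$, and let $\theta_2\in\{\theta,\theta'\}$ have second coordinate $\alpha$. We use the moves with $p=3$.

By (iii), the estimator beats $\rho$ at $\theta_1$, so some string $x$ locks $(\theta_1,\rho)$. This excludes the signal alternative in Lemma 3.7(ii). Hence, for every $k$ beyond some $k_0$, there is a $\rho$-bad string $y_k$ consisting of $x$, idle moves, and a $\theta_2$-admissible noise move at stage $k$.

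Define a model as follows. Follow $x$ and then make idle moves up to stage $k_0$. At each later stage $k$, independently, make the noise move of $y_k$ with probability $2^{-k}$, and an idle move otherwise. The regression function is the smooth function $f_x$.

On block $k>k_0$ we have $\varepsilon_i=Z_i+S_i$, where the signs have law $(1-2^{-k})R+2^{-k}Q$. This mixture also has properties (i) and (ii) of Lemma 3.5. The proof of Lemma 3.6(i) therefore shows that the model belongs to $\mathcal M(\theta_2)$.

With probability at least $c2^{-k}$, where $c=\prod_{j\geqslant1}(1-2^{-j})>0$, the first $k$ moves form the string $y_k$. Since $y_k$ is $\rho$-bad,

$$\sum_{n_k/2<n\leqslant n_k}P\big(|\hat f_n-f(t)|>n^{-s_0}\big)\geqslant\frac{c\,2^{-k}n_k}{20}\to\infty.$$

This contradicts (iii) at $\theta_2$.

Finally, $r$ is strictly increasing in each coordinate. Hence (i) holds for $s=r$ exactly when any two points of $\Theta$ are comparable. ∎

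## REFERENCES

[1] A. Antoniadis, G. Gregoire and I. W. McKeague, *Wavelet methods for curve estimation*, J. Amer. Statist. Assoc. 89 (1994), 1340–1352.

[2] N. Asin and J. Johannes, *Adaptive non-parametric estimation in the presence of dependence*, arXiv:1602.00531 (2016).

[3] A. B. Bakushinskii, *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys. 24 (1984), no. 4, 181–182.

[4] L. Blum and M. Blum, *Toward a mathematical theory of inductive inference*, Inform. Control 28 (1975), 125–155.

[5] T. T. Cai and M. G. Low, *On adaptive estimation of linear functionals*, Ann. Statist. 33 (2005), 2311–2343.

[6] T. M. Cover, *On determining the irrationality of the mean of a random variable*, Ann. Statist. 1 (1973), 862–871.

[7] J.-P. Delahaye, *Automatic selection of sequence transformations*, Math. Comp. 37 (1981), 197–204.

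[8] L. W. Ding, P. Chen and Y. M. Li, *Consistency for wavelet estimator in nonparametric regression model with extended negatively dependent samples*, Statist. Papers 61 (2020), 2331–2349.

[9] J. C. Duchi and S. Haque, *An information-theoretic lower bound in time-uniform estimation*, arXiv:2402.08794 (2024).

[10] E. M. Gold, *Language identification in the limit*, Inform. Control 10 (1967), 447–474.

[11] A. Goldenshluger and A. Nemirovski, *On spatially adaptive estimation of nonparametric regression*, Math. Methods Statist. 6 (1997), 135–170.

[12] I. M. Johnstone, *Wavelet shrinkage for correlated data and inverse problems: adaptivity results*, Statist. Sinica 9 (1999), 51–83.

[13] A. Kirichenko and P. Grünwald, *Minimax rates without the fixed sample size assumption*, arXiv:2006.11170 (2020).

[14] O. V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. 35 (1990), 454–466.

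[15] Y. M. Li, S. C. Yang and Y. Zhou, *Consistency and uniformly asymptotic normality of wavelet estimator in regression model with associated samples*, Statist. Probab. Lett. 78 (2008), 2947–2956.

[16] K. Y. Wang, Y. B. Wang and Q. W. Gao, *Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate*, Methodol. Comput. Appl. Probab. 15 (2013), 109–124.

[17] X. J. Wang, C. Xu, T.-C. Hu, A. Volodin and S. H. Hu, *On complete convergence for widely orthant-dependent random variables and its applications in nonparametric regression models*, TEST 23 (2014), 607–629.

[18] Y. Wang, Y. Wu and X. J. Wang, *On consistency of wavelet estimators in nonparametric regression models with widely orthant dependent samples*, Probab. Math. Statist. 45 (2025), 191–209.

[19] H. Xia, Y. Wu, X. R. Tao and X. J. Wang, *The consistency for the weighted estimator of nonparametric regression model based on widely orthant dependent errors*, Probab. Engrg. Inform. Sci. 32 (2018), 469–481.

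[20] Y. Yu, X. Liu, L. Liu and W. Liu, *On adaptivity of wavelet thresholding estimators with negatively super-additive dependent noise*, arXiv:1910.03911 (2019).
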